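\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{A reverse Finner inequality for random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $p\in(0,1)$ and keep each edge of a simple graph on $n\geq2$ vertices
independently with probability $p$. For each vertex $v$, let $Y_v$ be a
$[0,1]$-valued function of the edges at $v$. Finner's inequality gives
$\E[\prod_vY_v]\leq\prod_v\{\E[Y_v]\}^{1/2}$. We prove that
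\[
\E\Big[\prod_vY_v\Big]\geq\prod_v\{\E[Y_v]\}^{\Lambda},
\qquad \Lambda=(2\log^*n)^{C(\log^*n)^2},
\]
provided that $\E[Y_v]\geq1-1/\Lambda$ for all $v$; here $C$ depends only on $p$.
In particular, if every vertex of $\mathcal G(n,p)$ forbids an arbitrary family of
neighbourhoods of probability at most $1/\Lambda$, then some graph avoids them all.
The local lemma needs probabilities of order $1/n$ for this conclusion.
We also show that $1/\Lambda$ cannot be replaced by a positive constant.
\end{abstract}

\noindent\emph{Keywords}: Finner's inequality; Lov\'asz local lemma;
hypergraph-correlated random variables; random graphs; tower function

\section{Introduction}

This article concerns lower bounds that complement the H\"older-type correlation
bounds of Pelekis, Ramon and Wang \cite{PRW}. Their last application estimates from
above the probability that $\mathcal G(n,p)$ has no vertex of a prescribed degree.
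The dependency graph of the $n$ events involved is complete, so it carries no
information. Finner's inequality still applies, because each edge is seen by only
two vertices, and it applies equally well to any other condition on the
neighbourhoods. We ask whether this structure also forces a \emph{lower} bound.
We first fix the notation.

Graphs are finite and simple. The number $p\in(0,1)$ is fixed, and
$p_*=\min\{p,1-p\}$. The letters $c$ and $C$ stand for positive constants that depend
only on $p$ and may change from line to line. Put $\mathrm{tow}(0)=1$ and
$\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$, and let $\log^*n$ be the least $r$ with
$\mathrm{tow}(r)\geq n$.

\begin{definition}[Vertex variables]
Let $G=(V,E)$ be a graph and let $X_e$, $e\in E$, be independent Bernoulli random
variables of mean $p$. Random variables $\{Y_v\}_{v\in V}$ are \emph{vertex variables}
on $G$ if each $Y_v$ is a function of $(X_e:e\ni v)$. Events are \emph{vertex events}
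if their indicators are vertex variables.
\end{definition}

In the language of \cite{PRW}, vertex variables are hypergraph-correlated, the
hypergraph being the dual of $G$. When $G=K_n$, the event at $v$ is an arbitrary
condition on the neighbourhood of $v$ in $\mathcal G(n,p)$. We assume no
monotonicity or symmetry.

Section \ref{results} states the results and compares them with earlier work.
Sections \ref{proofs} and \ref{applproofs} contain the proofs.

\section{Results}\label{results}

\subsection{Finner's inequality and its reverse}

The following is Finner's inequality for the fractional matching that is
identically $1/2$.

\begin{theorem}[Finner \cite{Finner}]\label{finner}
If $\{Y_v\}_{v\in V}$ are $[0,1]$-valued vertex variables, then
\[
\E\Big[\prod_{v}Y_v\Big]\leq\prod_v\{\E[Y_v^2]\}^{1/2}\leq\prod_v\{\E[Y_v]\}^{1/2}.
\]
\end{theorem}

Tail bounds of the same kind appear in Gavinsky et al.\ \cite{GLSS}.
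A reverse inequality needs a hypothesis, since the two ends of an edge may demand
different values for it. Our main result shows that a very mild hypothesis suffices.

\begin{theorem}\label{main}
For every $p\in(0,1)$ there is a constant $C$ with the following property.
Let $G$ be a simple graph on $n\geq2$ vertices and set
\[
r=\log^*n,\qquad \Lambda=\Lambda_p(n)=(2r)^{Cr^2}.
\]
If $\{Y_v\}_{v\in V}$ are $[0,1]$-valued vertex variables on $G$ with
$\E[Y_v]\geq1-1/\Lambda$ for all $v$, then
\[
\E\Big[\prod_vY_v\Big]\geq\exp\Big(-\Lambda\sum_v(1-\E[Y_v])\Big)
\geq\prod_v\{\E[Y_v]\}^{\Lambda}.
\]
\end{theorem}

The function $\Lambda_p(n)$ grows more slowly than every fixed iterate of the
logarithm. We prove Theorem \ref{main} in Section \ref{proofs}. One of the tools is
itself a H\"older-type inequality (Lemma \ref{holder}).

\subsection{Applications}

\subsubsection{Forbidden neighbourhoods}

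Theorems \ref{finner} and \ref{main}, applied to indicators, give a two-sided estimate.

\begin{proposition}\label{twosided}
Let $\{B_v\}$ be vertex events on a graph with $n\geq2$ vertices, each of probability
at most $1/\Lambda_p(n)$, and set $\mu=\sum_v\PP[B_v]$. Then
\[
e^{-\Lambda_p(n)\mu}\leq\PP[\text{no $B_v$ occurs}]\leq e^{-\mu/2}.
\]
\end{proposition}

The fact that this probability is positive already leads to an extremal question.

\begin{problem}
Let $\eps_p(n)$ be the least $\eps$ for which there are vertex events on $K_n$, each
of probability at most $\eps$, such that at least one of them always occurs.
How large is $\eps_p(n)$?
\end{problem}

The union bound gives $\eps_p(n)\geq1/n$. For a complete dependency graph, neither the
local lemma \cite{EL} nor its optimal form due to Shearer \cite{Shearer} gives more.
He et al.\ \cite{HLLWX} determined the optimal criterion in terms of the probabilities
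and of the incidences between events and variables. The next example shows that this
criterion cannot go beyond $O(\ln n/n)$ here. It also shows why we fix $p$ and exclude
parallel edges.

\begin{example}\label{star}
Give each edge of a star on $n$ vertices a Bernoulli variable of mean
$\ln n/(n-1)$. Call a leaf bad if its edge equals $1$, and call the centre bad if no
leaf is bad. Some vertex is always bad, yet the centre is bad with probability at most
$1/n$. The same happens for $p=1/2$ if each edge is replaced by
$\lfloor\log_2((n-1)/\ln n)\rfloor$ parallel edges and a leaf is bad when all its
edges equal $1$.
\end{example}

More is known for special events. If all the events are increasing, or all are
decreasing, then Harris's inequality \cite{Harris} gives the reverse inequality with
exponent $1$. For conditions on the degrees alone, Shirazi and Verstra\"ete \cite{SV}
showed that a suitable subgraph exists whenever each vertex of degree $d$ allows more
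than $\lceil d/2\rceil$ of the values $0,\dots,d$. For arbitrary vertex events we know
of no earlier bound that passes the barrier of Example \ref{star}.
In fact $\eps_p(n)$ tends to zero, but only just.

\begin{theorem}\label{threshold}
For fixed $p\in(0,1)$ and all $n\geq2$, with $r=\log^*n$,
\[
(2r)^{-Cr^2}\leq\eps_p(n)\leq C\,p_*^{\,r}.
\]
\end{theorem}

Thus, for large $k$, the least number of vertices that carries an unavoidable family
of vertex events of probability at most $e^{-k}$ lies between towers of heights
$c\sqrt{k/\ln k}$ and $Ck$.

Our construction for the upper bound is close to the recursive construction of
unsatisfiable linear $k$-CNF formulas by Porschen et al.\ \cite{PSZ} and Scheder
(see \cite{Scheder}). For those formulas the tower can be avoided: Scheder
\cite{Scheder} found examples with $O(k^24^k)$ clauses, and proved a tower lower bound
for the subclass of strictly treelike formulas. Theorem \ref{threshold} says that for
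vertex events every example has tower size.

\subsubsection{Matrices with prescribed rows and columns}

For $G=K_{n,n}$ and $p=1/2$, Proposition \ref{twosided} becomes a statement about
binary crosswords with arbitrary dictionaries.

\begin{proposition}
Let $\eps\leq1/\Lambda_{1/2}(2n)$. Suppose that each row and each column of an
$n\times n$ array has its own list of at least $(1-\eps)2^n$ words from $\{0,1\}^n$.
Then at least $2^{n^2}\exp(-2n\eps\Lambda_{1/2}(2n))$ binary matrices have every row
and every column on its list.
\end{proposition}

\section{Proofs -- the reverse inequality}\label{proofs}

We assign values to the edges in rounds, keeping the conditional mean of each $1-Y_v$
small, until the unassigned edges form a graph of such low degree that the local lemma
applies. In a round the vertices take turns. A vertex that is waiting for its turn
protects itself by requesting a small bias on each of its edges. When its turn comes,
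it draws its edges to later vertices jointly, avoiding the outcomes that are bad for it
and meeting the requested biases exactly. Since the graph is simple, each later vertex
sees only one of these edges, and so its own evolution is unaffected by the
correlations between them.

Several ideas are borrowed. Leaving dangerous variables unassigned, and bounding the
remaining components by counting scattered sets, is due to Beck \cite{Beck}. A
logarithmic reduction repeated $\log^*$ times appears in Leighton et al.\ \cite{LMR}.
The biases are a variant of Doob's $h$-transform, in the spirit of the self-balancing
walk of Alweiss et al.\ \cite{ALS}.

\subsection{Three lemmas on product measures}

Write $\xi_e=(X_e-p)/\sqrt{p(1-p)}$. The first lemma is the well-known level-one
inequality (see Talagrand \cite{Talagrand}); we include its short proof.

\begin{lemma}\label{levelone}
If $g$ is a $[0,1]$-valued function of the $X_e$ with mean $M>0$, then
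$\sum_e\E[g\xi_e]^2\leq CM^2\ln(1/M)$.
\end{lemma}

\begin{proof}
Let $Z=\sum_ez_e\xi_e$ with $\sum_ez_e^2=1$, and let $s>0$. Jensen's inequality for the
density $g/M$, followed by Hoeffding's lemma, gives
\[
s\,\E[gZ]/M\leq\ln(\E[e^{sZ}]/M)\leq Cs^2+\ln(1/M).
\]
Now optimise over $s$ and $(z_e)$.
\end{proof}

Call a product measure $\pi$ on $\{0,1\}^I$ \emph{balanced} if each coordinate takes
each value with probability at least $p_*/2$. By \emph{marginals} we always mean the
laws of single coordinates. The second lemma removes a small set without changing
the marginals.

\begin{lemma}\label{remove}
There is $\delta_0=\delta_0(p)\in(0,1)$ with the following property. If $\pi$ is
balanced and $\pi(B)\leq\delta_0$, then there is a probability measure $\nu=f\pi$ with
the same marginals as $\pi$ such that
\[
f=0\text{ on }B,\qquad 0\leq f\leq2,\qquad \E_\pi[f^2]\leq1+C\pi(B).
\]
\end{lemma}

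\begin{proof}
Expectations and norms refer to $\pi$. Expanding the fourth moment shows that
$\|Z\|_4\leq C\|Z\|_2$ for every affine function $Z$. H\"older's inequality then gives
$\|Z\|_2\leq C_1\|Z\|_1$, with $C_1=C_1(p)$. Put $\eta=2C_1\sqrt{\pi(B)}$, and choose
$\delta_0$ so that $\eta\leq1$. By the Cauchy--Schwarz inequality,
$\E[|Z|\one_B]\leq\frac\eta2\E[|Z|]$, and hence
\[
\E[|Z|\one_B]\leq\eta\,\E[|Z|\one_{B^c}].
\]
So $Z|_{B^c}\mapsto\E[Z\one_B]$ is a well-defined linear functional of norm at most
$\eta$ on a subspace of $L^1(B^c,\pi)$. The Hahn--Banach theorem provides $\varphi$
with $|\varphi|\leq\eta$ and $\E[Z\varphi\one_{B^c}]=\E[Z\one_B]$ for all affine $Z$.
Take $f=(1+\varphi)\one_{B^c}$. Then $\E[fZ]=\E[Z]$ for all affine $Z$, and
$\E[f^2]=1+\E[(f-1)^2]\leq1+\pi(B)+\eta^2$.
\end{proof}

Such measures satisfy a H\"older-type inequality whose exponent does not depend on the
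number of coordinates.

\begin{lemma}\label{holder}
There is $q=q(p)\geq1$ with the following property. If $\pi$ is balanced and
$\nu\leq2\pi$ is a probability measure with the same marginals, then for all
$\psi_j:\{0,1\}\to[0,\infty)$,
\[
\E_\nu\Big[\prod_j\psi_j(x_j)^{1/q}\Big]\leq\prod_j\{\E_\pi[\psi_j(x_j)]\}^{1/q}.
\]
\end{lemma}

\begin{proof}
We may assume that $\psi_j(x_j)=1+Z_j$ with $\E_\pi[Z_j]=0$. Put
$\sigma_j^2=\E_\pi[Z_j^2]$, $\sigma^2=\sum_j\sigma_j^2$ and $Z=\sum_jZ_j$. As $\pi$ is
balanced, $-1\leq Z_j\leq C$ and $c\sigma_j\leq|Z_j|\leq C\sigma_j$ everywhere. Hence
$1+Z_j\leq\exp(Z_j-c\sigma_j^2)$, and the left-hand side is at most
$e^{-c\sigma^2/q}\,\E_\nu[e^{Z/q}]$. Since $\E_\nu[Z]=0$ and $e^y-1-y\geq0$,
\[
\E_\nu[e^{Z/q}]=1+\E_\nu[e^{Z/q}-1-Z/q]
\leq2\E_\pi[e^{Z/q}]-1\leq\{\E_\pi[e^{Z/q}]\}^2\leq e^{C\sigma^2/q^2},
\]
the last step by Hoeffding's lemma. Any $q\geq\max\{1,C/c\}$ will do.
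\end{proof}

\subsection{The walk of a single vertex}

Fix $\ell\geq1$, a barrier $b\geq e^{-\ell}$, and $\tau>0$ such that
$\tau|\xi_e|\leq1/2$ always. Let $g$ be a $[0,1]$-valued function of the edges at one
vertex, with $u_0:=\E[g]/b\leq1/2$. For a partial assignment $\rho$ of these edges and
an unassigned edge $e$, put
\[
u=\frac{\E[g\mid\rho]}{b},\qquad a_e=\frac{\E[g\xi_e\mid\rho]}{b},\qquad
\theta_e=-\frac{2a_e}{(1-u)^2}.
\]
Assigning a value to $e$ changes $u$ to $u+a_e\xi_e$. As long as $u<1$, Lemma
\ref{levelone} gives
\begin{equation}\label{energy}
\sum_{e\text{ unassigned}}a_e^2\leq Cu^2\ln\frac1{bu}\leq C\ell u .
\end{equation}

The \emph{walk} of $g$ starts from the empty assignment and inspects a fixed sequence
of distinct edges. If $|\theta_e|>\tau$ when $e$ is inspected, the walk \emph{skips}
$e$, which then stays unassigned. Otherwise it gives $e$ a random value whose law has
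density $1+\theta_e\xi_e$ with respect to the law of $X_e$. Let $L$ be the product of
the factors $1+\theta_e\xi_e$ over the assignments made so far.

\begin{lemma}\label{walk}
The walk has the following properties.
\begin{itemize}
\item[(a)] At all times $u<1$ and $L\leq e^{4u_0}$. Moreover, $u$ is a supermartingale.
\item[(b)] After any fixed number of inspections, the sum of the current values
$\theta_e^2$ over the uninspected edges has mean at most $C\ell u_0$.
\item[(c)] The sum of $\theta_e^2$ over the assigned edges, each taken at the time of
its inspection, has mean at most $12u_0$.
\item[(d)] There is $C_2=C_2(p)$ such that, for all $s\geq2$, the walk skips more than
$C_2\ell s^5/\tau^2$ edges with probability at most $Ce^{-s}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $w(u)=\exp(-2u/(1-u))$ for $0\leq u<1$, and $w(u)=0$ for $u\geq1$. On $[0,1)$ we
have $w'=-2w/(1-u)^2$ and $w''=4uw/(1-u)^4$. Thus $w$ is non-increasing and convex on
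$[0,\infty)$, and at each assignment
\[
w(u+a_e\xi_e)\geq w(u)(1+\theta_e\xi_e)>0 .
\]
By induction, $u<1$ at all times and
\begin{equation}\label{lik}
L\leq w(u)/w(u_0)\leq e^{4u_0}w(u)\leq e^2w(u).
\end{equation}
The expected change of $u$ at an assignment is $a_e\theta_e\leq0$. This proves (a).

Let $\PP_0$ and $\E_0$ refer to the walk that skips by the same rule but draws its
values without bias. The two walks have the same possible trajectories, and $L$ is the
density of the first with respect to the second. Under $\PP_0$ the process $u$ is a
martingale. Since $w(u)/(1-u)^4$ is bounded, \eqref{energy} and \eqref{lik} show that
the mean in (b) is at most
\[
\E_0\Big[e^2w(u)\frac{4C\ell u}{(1-u)^4}\Big]\leq C\ell\,\E_0[u]=C\ell u_0 .
\]

For (c), use $(1+y)\ln(1+y)\geq y+y^2/3$ for $|y|\leq1/2$. It shows that each
assignment increases $\ln L$ by at least $\theta_e^2/3$ in conditional mean, whereas
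$\ln L\leq4u_0$.

For (d), let $\Sigma$ be the sum of the current values $a_e^2$ over the edges skipped
so far. By \eqref{energy}, $0\leq\Sigma\leq C\ell$. Under $\PP_0$ each of these $a_e$
evolves as a martingale, so an assignment does not decrease $\Sigma$ in conditional
mean. Skipping $e$ adds $a_e^2$ to $\Sigma$. Call a skip \emph{ordinary} if
$1-u\geq1/s$ at that moment; it then adds at least $\tau^2/(4s^4)$. Consequently, given
any history, the $\PP_0$-expected number of further ordinary skips is at most
$K=\lceil4C\ell s^4/\tau^2\rceil$. By Markov's inequality, the conditional probability
of $3K$ further ordinary skips is at most $1/3$. Iterating,
\[
\PP_0[\text{at least }3K\lceil s\rceil\text{ ordinary skips}]\leq e^{-s}.
\]
By \eqref{lik}, the same event has probability at most $e^{2-s}$ for the biased walk.
Finally, apply \eqref{lik} at the first time that $1-u<1/s$. It shows that such a time
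exists with probability at most $e^2w(1-1/s)=e^{4-2s}$. If there is none, every skip
is ordinary.
\end{proof}

\subsection{Reducing the degrees}

Given $[0,1]$-valued vertex variables $\{g_v\}$ and a partial assignment $\rho$, write
\[
M_v(\rho)=\E[g_v\mid\rho],\qquad m(\rho)=\sum_vM_v(\rho).
\]
We drop $\rho$ from the notation when it is empty. The next proposition describes one
round. The function $F$ in it serves to keep track of the cost in probability.

\begin{proposition}\label{round}
There is $\ell_0=\ell_0(p)$ with the following property. Let $\ell,D\geq\ell_0$,
$N\geq3$, $\eps\geq e^{-\ell}$ and $A\geq1/\eps$. Let $H$ be a graph with at most $N$
vertices and maximum degree at most $D$. Let $\{g_v\}$ be $[0,1]$-valued vertex
variables on $H$ with $M_v\leq\eps$ for all $v$, and let $F$ be a positive function of
the edge variables. Then there is a partial assignment $\rho$ such that:
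\begin{itemize}
\item[(i)] $M_v(\rho)\leq\ell^2\eps$ for all $v$;
\item[(ii)] $\ln\E[F\mid\rho]+A\,m(\rho)\leq\ln\E[F]+\ell^2Am$;
\item[(iii)] the unassigned edges split into a graph $H'$ of maximum degree at most
$\ell^2(\ln D)^6$ and a graph $J$ whose components have at most $D^5\ln N$ vertices.
If $N\leq D^7$, then $J$ has no edges.
\end{itemize}
\end{proposition}

\begin{proof}
Suppose first that $m\leq\eps$. Let $X$ be the random assignment of all the edges. The
event $\{m(X)\leq2\eps\}$ has probability at least
$1-m/(2\eps)\geq\max\{1/2,e^{-m/\eps}\}$. By Jensen's inequality, the conditional mean
of $\ln F(X)+A\,m(X)$ on this event is at most
$\ln\E[F]+m/\eps+2Am\leq\ln\E[F]+3Am$. Some outcome in the event therefore satisfies
(i)--(iii).

From now on $m>\eps$. Let $\kappa=\min\{\delta_0/12,\,p_*/4\}$ and set
\[
b=\ell^{3/2}\eps,\qquad s=22q\ln D,\qquad \tau^2=\kappa/s .
\]
Since $\xi_e^2\leq1/p_*$, we have $\tau|\xi_e|\leq1/2$. Each vertex $j$ will run the
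walk of $g_j$ with these parameters. Its initial value is $u_0=M_j/b\leq\ell^{-3/2}$.

\emph{Step 1: the order.}
We order the vertices deterministically. The walk of $j$ inspects the edges from $j$ to
its earlier neighbours, in the order of those neighbours. For an edge $ij$ with $i$
before $j$, let $\theta_{ij}$ be the bias computed by the walk of $j$ when it inspects
$ij$. Define the \emph{load} of $i$ by
\[
W_i=\sum_jy_{ij},\qquad y_{ij}=\min\{\theta_{ij}^2,\tau^2\},
\]
where $j$ runs over the later neighbours of $i$. We claim that the order can be chosen
so that
\begin{equation}\label{load}
\E[W_i]\leq\kappa\quad\text{for all }i .
\end{equation}
Note that $\E[W_i]$ depends only on the laws of the individual walks. Suppose that an
initial segment of the order has been chosen, and let $V'$ be the set of remaining
vertices. For each $j\in V'$, the law of its walk through the edges to the initial
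segment is then determined. For each $i\in V'$, consider the expected load that $i$
would have if it came next. By Lemma \ref{walk}(b), these numbers add up to at most
$C\ell^{-1/2}|V'|\leq\kappa|V'|$. So some $i$ can come next.

\emph{Step 2: the process.}
We couple the walks and build a random partial assignment $\rho$. Initially $\rho$ is
empty and every vertex is \emph{active}. The vertices take turns in the chosen order.
At the turn of $i$, the numbers $\theta_{ij}$ and $W_i$ are known, and we do the
following.
\begin{enumerate}
\item If $W_i>3\kappa$, we call $i$ \emph{overloaded} and make all its later neighbours
permanently inactive.
\item Let $I_i$ be the set of edges $ij$ such that $j$ is a later, active neighbour and
$|\theta_{ij}|\leq\tau$. Let $\pi$ be the product on $\{0,1\}^{I_i}$ of the biased laws
requested by these walks; it is balanced. Apply Lemma \ref{remove} to
\[
B=\{x\in\{0,1\}^{I_i}:M_i(\rho,x)>\ell^2\eps\},
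\]
and draw $x$ from the resulting measure $\nu$. Add $x$ to $\rho$, and pass each
coordinate to the walk that requested it.
\item The walk of each inactive later neighbour $j$ either skips $ij$ or draws a value
for it from its biased law, independently of all else. These values are not added
to $\rho$.
\end{enumerate}
Inactive vertices take their turns like all the others.

We must check that Lemma \ref{remove} applies. Just before the turn of $i$, the
restriction of $\rho$ to the edges at $i$ is a state of the walk of $i$: the current
state if $i$ is active, and otherwise the state in which it became inactive. So
$M_i(\rho)<b$ by Lemma \ref{walk}(a). Also
$W_i':=\sum_{ij\in I_i}\theta_{ij}^2\leq3\kappa$, because $I_i$ is empty when $i$ is
overloaded. Hence, with $\rho$ taken just before the turn,
\[
\delta_i:=\frac{2M_i(\rho)}{\ell^2\eps}+2W_i'\leq2\ell^{-1/2}+6\kappa\leq\delta_0 .
\]
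Let $\pi_0$ be the unbiased law on $\{0,1\}^{I_i}$ and put
$z(x)=\min\{1,M_i(\rho,x)/(\ell^2\eps)\}$. Under $\pi_0$, the density $d\pi/d\pi_0$ has
variance $\prod_{ij\in I_i}(1+\theta_{ij}^2)-1\leq2W_i'$. The Cauchy--Schwarz inequality
gives
\begin{equation}\label{delta}
\pi(B)\leq\E_\pi[z]\leq\E_{\pi_0}[z]+\sqrt{2W_i'\,\E_{\pi_0}[z]}\leq\delta_i .
\end{equation}
The process is therefore well defined. No edge at $i$ is assigned after the turn of
$i$, so (i) holds for every outcome.

Since $\nu$ has the marginals of $\pi$, each step of each walk has the prescribed
conditional law given the entire past. In particular, Lemma \ref{walk} and \eqref{load}
hold for the coupled walks.

\emph{Step 3: property (ii) holds with probability at least $6/10$.}
Up to the turn of $i$, the process $M_i(\rho)$ is a supermartingale by Lemma
\ref{walk}(a). Together with Lemma \ref{walk}(c), this gives
\[
\E\Big[\sum_i\delta_i\Big]\leq\frac{2m}{\ell^2\eps}+\frac{24m}{b}\leq\frac{26m}{b}.
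\]
The final value of $M_i(\rho)$ is $\ell^2\eps z(x)$, and
$\E_\nu[z]\leq2\delta_i$ by \eqref{delta}. Thus the final assignment satisfies
$\E[m(\rho)]\leq52\ell^{1/2}m$.

Let $f_i$ and $Q_i$ be the values of $d\nu/d\pi$ and $d\nu/d\pi_0$ at the point drawn
in the turn of $i$. Grouping the factors $1+\theta_{ij}\xi_{ij}$ according to $j$, and
applying Lemma \ref{walk}(a) to the active part of each walk, we obtain
\[
\prod_iQ_i\leq e^{4m/b}\prod_if_i .
\]
With products taken over the turns completed so far, both
\[
\prod_if_ie^{-C\delta_i}\qquad\text{and}\qquad\frac{\E[F\mid\rho]}{\prod_iQ_i}
\]
are non-negative supermartingales. For the first this follows from
$\E_\nu[f]=\E_\pi[f^2]\leq e^{C\delta_i}$. For the second it follows from
$\sum_{x:\nu(x)>0}\pi_0(x)\E[F\mid\rho,x]\leq\E[F\mid\rho]$, where, as always,
conditional means given a partial assignment refer to the unbiased edge variables.
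Apply Markov's inequality four times. With probability at least $6/10$, at the end of
the process,
\[
\sum_i\delta_i\leq\frac{260m}{b},\qquad m(\rho)\leq520\ell^{1/2}m,
\]
\[
\prod_if_i\leq10e^{C\sum_i\delta_i},\qquad
\E[F\mid\rho]\leq10\,\E[F]\prod_iQ_i .
\]
As $Am\geq m/\eps>1$, these inequalities imply
\[
\ln\E[F\mid\rho]+A\,m(\rho)\leq\ln\E[F]+(C+520\ell^{1/2})Am,
\]
which gives (ii) when $\ell_0$ is large.

\emph{Step 4: a H\"older-type inequality for the walks.}
If $\Psi_j\geq0$ is a function of the trajectory of the walk of $j$, then
\begin{equation}\label{walkholder}
\E\Big[\prod_j\Psi_j^{1/q}\Big]\leq\prod_j\{\E[\Psi_j]\}^{1/q}.
\end{equation}
Indeed, let $\Psi_j(t)$ be the conditional mean of $\Psi_j$ given the trajectory of $j$
during the first $t$ turns. In one turn each walk receives at most one bit, and
$\Psi_j(t)$ does not change if it receives none. Given the past, the joint law of these
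bits is at most twice the product of its marginals, and this product is balanced. By
Lemma \ref{holder}, $\prod_j\Psi_j(t)^{1/q}$ is a supermartingale, and
\eqref{walkholder} follows.

\emph{Step 5: property (iii) holds with probability at least $9/10$.}
Let $S_i$ be the event that the walk of $i$ skips more than $C_2\ell s^5/\tau^2$ edges.
Say that $i$ \emph{fails} if $S_i$ occurs or $i$ is overloaded. Then
\begin{equation}\label{fail}
\one[i\text{ fails}]\leq\one_{S_i}+e^{-3s/q}\prod_j\big(e^{y_{ij}/\tau^2}\big)^{1/q}.
\end{equation}
We have $\PP[S_i]\leq Ce^{-s}$ by Lemma \ref{walk}(d). Since $e^y\leq1+2y$ on $[0,1]$,
\eqref{load} gives $\prod_j\E[e^{y_{ij}/\tau^2}]\leq e^{2\kappa/\tau^2}=e^{2s}$.

Call a set of vertices \emph{scattered} if its members have pairwise distance at least
$3$ in $H$. The right-hand side of \eqref{fail} involves only the walks of $i$ and its
neighbours. For the members of a scattered set $T$, these sets of walks are disjoint.
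Multiply \eqref{fail} over $i\in T$, expand, and apply \eqref{walkholder} to each term.
Since $e^{-s/q}=D^{-22}$, we get
\begin{equation}\label{scattered}
\PP[\text{all vertices of $T$ fail}]\leq(Ce^{-s/q})^{|T|}\leq D^{-20|T|}.
\end{equation}

Let $U$ consist of the failed vertices and their neighbours. Let $J$ consist of the
unassigned edges that meet $U$, and $H'$ of the other unassigned edges. Vertices
outside $U$ stay active, so each edge of $H'$ was skipped by the walk of its later end.
A vertex $v\notin U$ has at most $C_2\ell s^5/\tau^2$ such edges to earlier vertices.
It has at most $3\kappa/\tau^2=3s$ such edges to later vertices, because each
contributes $\tau^2$ to $W_v$. Hence $H'$ has maximum degree at most
$C\ell s^6\leq\ell^2(\ln D)^6$.

If $N\leq D^7$, then by \eqref{scattered} no vertex fails with probability at least
$1-D^{-13}\geq9/10$, and in that case $J$ has no edges.

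In general, let $K$ be a component, with at least one edge, of the graph formed by all
edges of $H$ that meet $U$. This graph contains $J$. Every vertex of $K$ is within
distance $2$ of a failed vertex of $K$. Choose a maximal scattered set $T$ of failed
vertices of $K$. Every vertex of $K$ is within distance $4$ of $T$. So $|K|\leq D^5|T|$,
and $T$ is connected in the graph $H^9$ that joins vertices at distance at most $9$.
This graph has maximum degree at most $D^{10}$. By counting embedded plane trees, it
has at most $N(4D^{10})^k$ connected sets of size $k$. Take $k=\lceil\ln N\rceil$. By
\eqref{scattered}, the probability that one of these sets is scattered and consists of
failed vertices is at most $(4eD^{-10})^k\leq1/10$. Outside this event, every $K$ has
$|T|<\ln N$, and (iii) holds.

By Steps 2, 3 and 5, some outcome satisfies (i)--(iii).
\end{proof}

\subsection{Proof of Theorem \ref{main}}

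We use the local lemma in the following form (see \cite[Lemma 5.1.1]{AS}). Suppose that
events $B_v$ have a dependency graph, and that numbers $x_v\in[0,1)$ satisfy
$\PP[B_v]\leq x_v\prod_{v'\sim v}(1-x_{v'})$ for all $v$. Then no $B_v$ occurs with
probability at least $\prod_v(1-x_v)$.

\begin{proof}[Proof of Theorem \ref{main}]
Let $\ell=C_3r^2\ln(2r)$, where $C_3=C_3(p)$ is so large that, for all $r\geq1$,
\begin{equation}\label{ell}
\ell\geq\max\{\ell_0,100,r\}\qquad\text{and}\qquad4\ell^{2r^2+10}\leq e^\ell .
\end{equation}
We prove the theorem with $\Lambda=e^{2\ell}$. Put $g_v=1-Y_v$, so that
$M_v\leq e^{-\ell}$. Put $F=\gamma+\prod_vY_v$, where $\gamma>0$. Define an increasing
sequence by
\[
D_0=\ell^{10},\qquad D_{k+1}=\exp\big(D_k^{1/10}\big).
\]
By induction $D_k^{1/10}\geq100\,\mathrm{tow}(k)$, and so $D_r\geq n$.

A \emph{round} on a graph $H$ of currently unassigned edges consists of applying
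Proposition \ref{round} to the components of $H$, one after another. In each
application, $F$ and the $g_v$ are conditioned on the current assignment and averaged
over the unassigned edges that do not belong to the component. Only the vertices of
that component have their conditional means changed.

We shall perform $R=r(r+1)/2\leq r^2$ rounds. In round $t$ we use
$\eps=\ell^{2(t-1)}e^{-\ell}$ and $A=A_t:=\ell^{2(R-t)}e^\ell$. Let $\rho_t$ be the
assignment after round $t$, with $\rho_0$ empty. Property (i) gives
$M_v(\rho_t)\leq\ell^{2t}e^{-\ell}$. Adding (ii) over the components gives
\begin{equation}\label{telescope}
\ln\E[F\mid\rho_t]+A_t\,m(\rho_t)\leq\ln\E[F\mid\rho_{t-1}]+A_{t-1}\,m(\rho_{t-1}).
\end{equation}

The rounds are grouped into stages $k=r,r-1,\dots,1$. At the start of stage $k$, the
unassigned edges form a graph $H$ of maximum degree at most $D_k$. The stage has one
round for each $j=r,r-1,\dots,k$. It is performed on $H$ with $D=D_k$ and $N=D_j^7$.
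After the round we set aside the union of the graphs $H'$, and replace $H$ by the union
of the graphs $J$. The choice of $N$ is valid for $j=r$ because $n\leq D_r$. It stays
valid because, for $j>k$, the new components have at most
\[
D_k^5\ln(D_j^7)=7D_k^5D_{j-1}^{1/10}\leq D_{j-1}^7
\]
vertices. When $j=k$, the graphs $J$ have no edges. At the end of the stage the
unassigned edges are therefore those that were set aside. Their maximum degree is at
most
\[
r\ell^2(\ln D_k)^6\leq\ell^3D_{k-1}^{6/10}\leq D_{k-1},
\]
as the next stage requires.

After the last stage, the unassigned edges form a graph of maximum degree at most
$\ell^{10}$, and $M_v(\rho_R)\leq1/(4\ell^{10})$ by \eqref{ell}. Let $U_v$ be new
independent random variables, uniform on $[0,1]$, and let $B_v=\{U_v<g_v\}$. Given
$\rho_R$, the graph of unassigned edges is a dependency graph for these events. The
local lemma with $x_v=2M_v(\rho_R)$ yields
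\[
\E[F\mid\rho_R]\geq\prod_v\big(1-2M_v(\rho_R)\big)\geq e^{-4m(\rho_R)}.
\]
Since $A_R\geq4$, the left-hand side of \eqref{telescope} is non-negative for $t=R$.
Hence $\ln\E[F]\geq-A_0m\geq-\Lambda m$. Letting $\gamma\to0$ proves the first
inequality of the theorem. The second follows from $e^{-x}\geq1-x$.
\end{proof}

\section{Proofs -- unavoidable families}\label{applproofs}

\begin{proof}[Proof of Theorem \ref{threshold}]
The lower bound follows from Proposition \ref{twosided}. For the upper bound we
construct, for every $k\geq0$, a graph $G_k$ on $n_k$ vertices with vertex events of
probability at most $p_*^k$, one of which always occurs. The graph $G_0$ is a single
vertex carrying the certain event.

Call an edge \emph{marked} if it takes a fixed value that has probability $p_*$. To form
$G_{k+1}$, take
\[
t=\big\lceil(k+1)\,p_*^{-n_k}\ln(1/p_*)\big\rceil
\]
disjoint copies of $G_k$, and join a new vertex $z$ to all their vertices. The new event
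at an old vertex $v$ is that its old event occurs and $vz$ is marked. It has probability
at most $p_*^{k+1}$. The event at $z$ is that no copy has all its edges to $z$ marked.
It has probability $(1-p_*^{n_k})^t\leq p_*^{k+1}$. If the event at $z$ does not occur,
then some copy has all its edges to $z$ marked. One of the old events occurs in that
copy, and hence so does the corresponding new event.

We have $n_k\geq k+1$, and so $n_{k+1}=tn_k+1\leq a^{n_k}$ for some $a=a(p)\geq4$. The
numbers $y_k=2n_k\log_2a$ then satisfy $y_{k+1}\leq2^{y_k}$. Thus
$n_k\leq\mathrm{tow}(k+k_0)$ for some integer $k_0=k_0(p)$. Given $n$, take
$k=r-1-k_0$; if this is negative, the bound is trivial for large $C$. Then
$n_k\leq\mathrm{tow}(r-1)<n$. Embed $G_k$ in $K_n$ and give the other vertices the empty
event. This shows that $\eps_p(n)\leq p_*^{\,r-1-k_0}$.
\end{proof}

\section{Remarks}

The graph $G_k$ is $k$-degenerate, that is, its vertices can be ordered so that each has
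at most $k$ earlier neighbours. Within this class the construction is exactly optimal.
Indeed, suppose that all events have probability less than $p_*^k$, and let each vertex
in turn choose its edges to later vertices. The values already on its edges have
probability at least $p_*^k$, so some choice avoids its event. For $K_n$ this argument
gives only an exponentially small bound.

We have not determined the height of the tower. The square in Theorem \ref{main} appears
because each of the $r$ stages uses up to $r$ rounds. Is $\ln(1/\eps_p(n))$ of order
$\log^*n$? We also do not know whether $n$ can be replaced by the maximum degree of $G$,
or whether, under the same hypothesis on the means, the exponent can be made independent
of $n$.

Finally, Finner's inequality holds for all hypergraphs, and Example \ref{star} shows that
a reverse inequality of the present strength needs a restriction on the intersections of
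the hyperedges. The natural next case is that each variable is read by at most three
functions, and any two functions share at most one variable. Our proof does not cover it,
since two waiting functions may request different biases for the same variable.

\end{document}
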